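# Flow Matching on Wide Networks in the Kernel Regime: The Optimal Velocity, and When One Trained Network Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow models are now trained to generate neural network weights, but little is known about the field they must learn or the number of trained networks they need. We answer both questions in the infinite-width limit of fully connected networks with fixed depth, smooth activation, i.i.d. initialization and neural tangent parameterization, trained on a fixed number $n$ of examples with square or logistic loss.

First, for Gaussian or compactly supported initializations and sources, and paths with Gaussian noise, we determine the optimal flow matching velocity up to an error that vanishes in the unnormalized Euclidean norm. It is a data-independent coordinatewise field plus a correction of order one. On the usual Gaussian path, the correction is the gradient of an explicit function of $2n$ averaged network evaluations at the training inputs.

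Second, we prove a dichotomy for gradient flow run for a fixed time, assuming a sub-Gaussian initialization and a strictly positive definite kernel. The law of the trained weights can be learned in unnormalized Wasserstein distance from **one** trained network, with unknown initial weights, **if and only if the initialization has infinite Fisher information**. In that case, which includes uniform and truncated normal initialization, one network also determines the training set. Otherwise, as for Gaussian initialization, no bounded number of networks suffices, while any number tending to infinity suffices for learning in total variation.

## 1 Introduction

Flow matching (FM) (Albergo and Vanden-Eijnden, 2023; Lipman et al., 2023) learns a distribution by regressing on the velocity of a path that leads to it from a simple source. Saragih et al. (2025) applied it to the weights of trained classifiers. They treat training as the evolution of a distribution on weight space and use the initializer as the source. They also hypothesize that the weight distributions of different datasets barely overlap.

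Two questions precede any choice of meta-model. What does the optimal velocity compute? How large must the model zoo be? Neural tangent kernel (NTK) theory describes the function that a wide network learns, but that function does not determine the law of the weights. Errors normalized per coordinate do not help either. Training moves a wide network a Euclidean distance of order one, so such errors cannot distinguish trained networks from untrained ones. All norms in this paper are therefore unnormalized.

Our contributions, for smooth fully connected networks in the NTK limit with a fixed dataset, are as follows.

**(1)** We compute the optimal FM velocity for Gaussian or compactly supported initializations and sources (Theorem 1). On the Gaussian path, its entire data-dependent part is a gradient step through a noise-averaged copy of the network at the training inputs. The ideal generator is thus itself a training algorithm.

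**(2)** For gradient flow at a fixed time and a strictly positive definite kernel, we show that one network suffices to learn the weight distribution exactly when the initialization has infinite Fisher information (Theorem 2). Kaiming uniform and Kaiming normal initialization fall on opposite sides of this criterion.

**(3)** When the Fisher information is finite, we identify the trained law in total variation as an explicit reward tilt of the initialization, and learn it from a zoo that grows arbitrarily slowly (Theorem 3).

We do not treat feature learning, ReLU activations, or datasets that grow with the width. We make no claim about the running time of our estimators.

## 2 Background & Related Work

**Conditional flow models.** Let $\theta^*$ be the trained weights, $\theta'$ a source vector with i.i.d. entries of law $\mu$, and $\xi$ a standard Gaussian vector, all independent. We consider
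$$X_t=t\theta^*+(1-t)\theta'+\gamma_t\xi,\qquad v_t(z)=\mathbb E[\dot X_t\mid X_t=z],\tag{1}$$
where $\gamma_t$ is positive and $C^1$ on $(0,1)$. The field $v_t$ minimizes the FM loss. The *Gaussian path* has $\theta'=0$ and $\gamma_t=1-t$. Saragih et al. (2025) take $\mu$ to be the initialization law and $\gamma_t$ to be a small constant. We call the time-integrated squared error of a velocity its *action gap*, after Neklyudov et al. (2023).

**Weight generation.** Generators trained on checkpoints go back at least to Peebles et al. (2022), and Zeng et al. (2025) found that several of them memorize. Recent flows learn from independent runs using alignment (Gupta et al., 2026) or equivariance (Piven et al., 2026). We determine the population target of such regressions in a solvable regime.

**Wide networks.** The NTK limit and the linearization of training are due to Jacot et al. (2018) and Lee et al. (2019); see also Liu et al. (2020). Golikov and Yang (2022) and Hanin (2023) treat non-Gaussian weights. Our Lemmas 1 and 2 adapt these known results.

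In weight space, Hron et al. (2022) describe the Bayesian posterior of a wide network. Clerico et al. (2025) track the density along gradient flow by Liouville's formula to obtain generalization bounds, without identifying its limit for deep networks. Theorem 3 starts from the same continuity equation.

**Dataset reconstruction.** Haim et al. (2022) reconstruct data from stationarity conditions, and Shen et al. (2026) study when those conditions identify the data. The kernel-regime guarantees of Loo et al. (2024) and Tansley et al. (2026) use both initial and trained weights. Theorem 2 says exactly when the initial weights can be dispensed with. Its last step, inverting a kernel embedding, follows Loo et al. The criterion is an analogue of Shepp's (1965) theorem on deterministic translates of product measures. Here the translate depends on all the hidden initial weights.

## 3 Modeling Trained Weights

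Proofs are given in App. A.

**Setting.** Inputs lie in a compact set $\mathcal X\subset\mathbb R^d$. The network has $L\ge1$ hidden layers of width $m$:
$$h^1(x)=W^1x,\qquad h^{l+1}(x)=m^{-1/2}W^{l+1}\sigma(h^l(x)),\qquad f=h^{L+1}.$$
The last matrix is a single row $a^\top$. The activation is smooth, and each of its derivatives of order at least one is bounded; tanh, softplus and GELU qualify. The initial weights $\theta_0\sim p_0$ are i.i.d. with a centered, unit-variance, sub-Gaussian law $\nu$.

A dataset $D$ is an unordered set of $n$ pairs $(x_k,y_k)$ with distinct inputs. Write $F(\theta)=(f(x_k))_{k\le n}$, with Jacobian $\nabla F$. The loss is $\mathcal L=\ell(F)$, where
$$\ell(F)=\tfrac12|F-y|^2\quad(y\in\mathbb R^n)\qquad\text{or}\qquad \ell(F)=\sum_k\log(1+e^{-y_kF_k})\quad(y\in\{\pm1\}^n).$$
Limits are taken as $m\to\infty$ with everything else fixed. At initialization, define
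$$K_0(x,x')=\lim\mathbb E f(x)f(x'),\qquad K_1(x,x')=\lim\nabla f(x)\cdot\nabla f(x').$$
The same symbols denote their matrices on the training inputs.

**Lazy training.** We call a rule $\theta^*=\theta_0+\Delta(\theta_0)$ *lazy* if
$$\sup_m\mathbb E|\Delta|^4<\infty,\qquad \big|\Delta-\nabla F(\theta_0)^\top\alpha(F(\theta_0))\big|\to0\ \text{ in probability},\tag{2}$$
for a fixed smooth $\alpha:\mathbb R^n\to\mathbb R^n$ that is either affine, or bounded with bounded derivative. Gradient flow for a fixed time $T$ is lazy, with $\alpha=\alpha_T$ given by
$$\partial_\tau\alpha_\tau=-\nabla\ell(F+K_1\alpha_\tau),\qquad\alpha_0=0.\tag{3}$$
App. A.2 verifies this. It also covers finitely many minibatch steps with momentum, and square-loss training to convergence.

### 3.1 The optimal velocity

Let $\mathbb E_0$ refer to the path (1) with the *untrained* weights $\theta_0$ in place of $\theta^*$. Write $\mathbb E_0[\,\cdot\mid z]$ for conditioning on its value at time $t$. Under this conditioning the weight coordinates remain independent. In particular, the untrained velocity $v_t^0$ acts coordinatewise and does not depend on the data.

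Put $\kappa=t/\gamma_t$, $c_1=1-t\dot\gamma_t/\gamma_t$, $c_2=1+(1-t)\dot\gamma_t/\gamma_t$ and $U=c_1\theta_0-c_2\theta'$. The network enters through its outputs and their directional derivatives:
$$Z=(F,H)=\big(F(\theta_0),\ \kappa\nabla F(\theta_0)\xi\big),\qquad \bar Z_t(z)=\mathbb E_0[Z\mid z]\in\mathbb R^{2n},$$
$$B_t(z)=\operatorname{Cov}_0(U,Z\mid z)+c_1\big(0,\ \mathbb E_0[\nabla F\mid z]^\top\big)\in\mathbb R^{\dim\theta\times2n}.$$
The labels and the optimizer enter only through a function on $\mathbb R^{2n}$ that does not depend on the width:
$$\phi(F,H)=e^{\alpha(F)\cdot H-\frac{\kappa^2}{2}\alpha(F)^\top K_1\alpha(F)},\qquad \Lambda_t=\log\big(\phi*\mathcal N(0,\Sigma_t)\big).\tag{4}$$
Here $\Sigma_t=\lim\mathbb E_0\operatorname{Cov}_0(Z\mid z)$.

> **Theorem 1.** Suppose training is lazy and each of $\nu,\mu$ is Gaussian or compactly supported. For every $t\in(0,1)$, the limit $\Sigma_t$ exists, $\Lambda_t$ is finite and $C^1$, and
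> $$\big|v_t-v_t^0-B_t\nabla\Lambda_t(\bar Z_t)\big|(X_t)\to0\quad\text{in probability}.\tag{5}$$
> On the Gaussian path, this reads
> $$v_t(z)=v_t^0(z)+\frac{1-t}{t}\,\nabla_z\big[\Lambda_t(\bar Z_t(z))\big]+o_P(1)\qquad\text{at }z=X_t.\tag{6}$$
> If $\alpha$ is affine, then $\Lambda_t$ is a polynomial of degree at most two.
>
> Moreover, $\sup_m\mathbb E|v_t-v_t^0|^4(X_t)<\infty$. Let $[\cdot]_M$ denote projection onto the ball of radius $M$. On every compact $J\subset(0,1)$, the action gap satisfies
> $$\lim_{M\to\infty}\limsup_m\int_J\mathbb E\big|v_t-v_t^0-[B_t\nabla\Lambda_t(\bar Z_t)]_M\big|^2(X_t)\,dt=0.\tag{7}$$

**Remark.** For Gaussian $\nu$ on the Gaussian path, $\mathbb E_0[\,\cdot\mid z]$ rescales $z$ and averages over Gaussian weight noise. The correction in (6) is then backpropagation through a noisy network, with $-\Lambda_t$ as the loss.

The moment bound also shows why the FM loss can be a poor diagnostic. The field $v^0$ generates untrained networks, yet its excess loss at each time stays bounded as the number of weights diverges.

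### 3.2 The size of the model zoo

Let $p^D$ be the law of the gradient flow at a fixed time $T\in(0,\infty)$. A learner receives $N$ independent draws from $p^D$. It knows the architecture, $\nu$, $\mathcal X$, $n$, $T$ and the type of loss. It does not know $D$ or any initial weights.

The Fisher information is $I(\nu)=\int(\nu')^2/\nu$ if $\nu$ has an absolutely continuous density, and $I(\nu)=\infty$ otherwise. It is finite for Gaussian laws and infinite for uniform and truncated normal laws.

> **Theorem 2.** Suppose $K_0$ is strictly positive definite on $\mathcal X$. The following are equivalent.
>
> (i) $I(\nu)=\infty$.
>
> (ii) An estimator computed from one trained network satisfies $\hat D\to D$ in probability, for every $D$.
>
> (iii) A law $\hat p$ computed from one trained network satisfies $W_2(\hat p,p^D)\to0$ in probability, for every $D$.
>
> (iv) One of (ii) and (iii) holds with a zoo of some fixed size $N$.

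App. B verifies the kernel hypothesis in standard cases. For comparison with (iii), a generator that memorizes its one example has $W_2$ error at least $\sqrt{\dim\theta}-O(1)$.

To describe the other side of the dichotomy, suppose $I(\nu)<\infty$. Let $s=-\nu'/\nu$ act coordinatewise, and define
$$\mathcal A f=s(\theta)\cdot\nabla f-\operatorname{tr}\nabla^2f,\qquad G=\mathcal AF,\qquad K_2(x,x')=\lim\mathbb E\,\mathcal Af(x)\,\mathcal Af(x').$$
With $\alpha_\tau=\alpha_\tau(F)$ from (3), define a reward $r^D$ on $\mathbb R^{2n}$ by
$$r^D(F+K_1\alpha_T,\ G+K_2\alpha_T)=\alpha_T\cdot G+\tfrac12\alpha_T^\top K_2\alpha_T+\int_0^T\operatorname{tr}\big(K_1\nabla^2\ell(F+K_1\alpha_\tau)\big)\,d\tau.\tag{8}$$
The argument on the left is the time-$T$ flow of a globally Lipschitz field, so this defines $r^D$ everywhere.

> **Theorem 3.** Suppose $I(\nu)<\infty$. Then $K_2$ exists and
> $$\lim_{M\to\infty}\limsup_m\big\|p^D-\min\{e^{r^D(F,G)},M\}\,p_0\big\|_{L^1}=0.\tag{9}$$
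> For fixed $N$ and any datasets $D,D'$, the laws $(p^D)^{\otimes N}$ and $(p^{D'})^{\otimes N}$ are mutually contiguous. If $N=N_m\to\infty$, however slowly, some learner achieves $\mathbb E\|\hat p-p^D\|_{L^1}\to0$ for every $D$.

Together, Theorems 2 and 3 decide the wide-network counterpart of the disjoint-support hypothesis of Saragih et al. (2025). At any fixed training time, the laws for different datasets are asymptotically singular under uniform initialization and contiguous under Gaussian initialization.

## 4 Methods

We describe the learner used in Theorem 2 when $I(\nu)=\infty$.

**Test function.** By Huber (1981, Ch. 4, Thm. 4.2), $I(\nu)=\infty$ exactly when $(\mathbb E_\nu\varphi')^2/\mathbb E_\nu\varphi^2$ is unbounded over $\varphi\in C_c^1$. Mollifying, centering and rescaling gives smooth functions $\varphi_m$ with
$$\mathbb E_\nu\varphi_m=0,\qquad\mathbb E_\nu\varphi_m'=1,\qquad\eta_m:=\|\varphi_m\|_{L^2(\nu)}\to0.$$
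Set $\beta_m=1+\|\varphi_m'\|_\infty+\|\varphi_m''\|_\infty$. We move along the sequence slowly enough that $\epsilon_m:=\eta_m+\beta_m/\sqrt m\to0$. For the uniform law on $[-\sqrt3,\sqrt3]$, take an odd ramp that vanishes away from the endpoints and equals $\pm\sqrt3$ at them.

**Probe.** Run the trained network with $\varphi_m$ applied to its last-layer weights. With $\Psi_\tau(x)=m^{-1/2}\sigma(h^L(x;\theta_\tau))$, compute
$$S(x)=\varphi_m(a_T)\cdot\Psi_T(x),\qquad\hat K(x,x')=\Psi_T(x)\cdot\Psi_T(x').$$
The small norm of $\varphi_m$ suppresses the initial weights, while its unit mean slope preserves the training update.

**Fit and retrain.** Fix a probability measure $\pi$ with support $\mathcal X$. Choose $(\hat x,\hat\alpha)\in\mathcal X^n\times\mathbb R^n$ to minimize
$$\Big\|S-\sum_k\hat\alpha_k\hat K(\cdot,\hat x_k)\Big\|_{L^2(\pi)}+\sqrt{\epsilon_m}\,|\hat\alpha|.\tag{10}$$
For the logistic loss, put $\hat y_k=\operatorname{sign}\hat\alpha_k$. For the square loss, put
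$$\hat y=(f(\hat x_k;\theta_T))_k+(A^{-1}-K_1)\hat\alpha,\qquad A=\int_0^Te^{-\tau K_1}d\tau,$$
with both matrices evaluated at $\hat x$. The generator is $\hat p=p^{\hat D}$.

## 5 Conclusion

In the kernel regime, the optimal weight-space flow is controlled by finitely many averaged evaluations of the base network. The zoo needed to learn the weight distribution need not scale with the number of weights, and the Fisher information of the initializer decides whether one network is enough. The results are asymptotic. Natural next steps are **1)** rates when $n$ grows with $m$, **2)** feature-learning parameterizations, and **3)** efficient minimization of (10).

# Appendix

## A Further Theory

Constants $C$ do not depend on $m$. We write $\chi_R=\chi(\cdot/R)$, where $\chi$ is a smooth, radially nonincreasing, compactly supported cutoff equal to one near the origin.

### A.1 Networks at initialization

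A *channel network* attaches to each weight position an independent copy $w^l_{ij}$ of a random vector with all moments finite. It computes vectors of fixed dimension
$$u_i^1=\omega^1(w^1_{i1},\dots,w^1_{id}),\qquad u_i^{l+1}=m^{-1/2}\sum_j\omega(w_{ij}^{l+1})\psi^l(u_j^l).$$
The matrix $\omega(w)$ has mean zero. The functions $\omega^1,\omega,\psi^l$ are $C^1$ with polynomially bounded derivatives. The output is $u_1^{L+1}$.

Stacking channel networks gives a channel network, even when their variables at the same position are dependent. We write $\Gamma(A,B)=\nabla A\,\nabla B^\top$, differentiating in all the $w$ variables.

> **Lemma 1.** Each $u_1^l$ has bounded moments of all orders. For $l\ge2$, it converges in law to a centered Gaussian, and $\Gamma(u_1^l,u_1^l)$ converges to a constant in every $L^q$.

*Proof.* Put $\Gamma^l_{ii'}=\Gamma(u_i^l,u_{i'}^l)$. We prove two statements by induction, omitting the second neuron at the output layer.

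- The variables $u_1^l$, $\Gamma_{11}^l$ and $\sqrt m\,\Gamma_{12}^l$ are bounded in every $L^q$.
- The pairs $(u_i^l,\Gamma_{ii}^l)$, $i=1,2$, converge jointly in law to i.i.d. limits.

Both hold for $l=1$. By exchangeability, they imply a law of large numbers over $j$ for continuous, polynomially bounded functions of $(u_j^l,\Gamma_{jj}^l)$.

Condition on the first $l$ layers. The $u_i^{l+1}$ are then i.i.d. normalized sums of independent centered vectors. Burkholder's inequality bounds their moments. Their conditional covariance converges by the law of large numbers, so Lyapunov's theorem gives independent Gaussian limits.

Set $Q_{jj'}=\nabla\psi_j\,\Gamma_{jj'}^l\nabla\psi_{j'}^\top$, and let $e$ index the components of $w$. The chain rule gives
$$\Gamma_{ii'}^{l+1}=\frac{\delta_{ii'}}m\sum_{j,e}(\partial_e\omega_{ij}\psi_j)(\partial_e\omega_{ij}\psi_j)^\top+\frac1m\sum_{j,j'}\omega_{ij}Q_{jj'}\omega_{i'j'}^\top.$$
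The terms with $(i,j)\ne(i',j')$ are bilinear in independent centered variables. Two applications of Burkholder's inequality bound the conditional $L^q$ norm of their sum by $C_qm^{-1}(\sum|Q_{jj'}|^2)^{1/2}$. By induction, this is $O(m^{-1/2})$ in $L^q$.

The remaining terms occur only for $i=i'$. They form an average of conditionally independent variables, within $O(m^{-1/2})$ of its conditional mean in $L^q$. That mean converges by the law of large numbers. ∎

The proof expresses the limits as iterated expectations. For the networks below, they are continuous in the inputs by dominated convergence, and the moment bounds are uniform on $\mathcal X$.

Burkholder's inequality, applied layer by layer, also gives $\|f(x)-f(x')\|_{L^q}\le C_q|x-x'|$. Kolmogorov's criterion therefore makes $f(\cdot;\theta_0)$ tight in $C(\mathcal X)$.

### A.2 Lazy training

> **Lemma 2.** Fix $R$. Uniformly over $|\theta-\theta_0|\le R$ and $x,x'\in\mathcal X$, the hidden layers satisfy
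> $$|h^l(x;\theta)|=O_P(\sqrt m),\qquad |h^l(x';\theta)-h^l(x;\theta_0)|=O_P(1+\sqrt m\,|x-x'|).$$
> For fixed $x$, uniformly over such $\theta$ and $x'$,
> $$|\nabla f(x';\theta)-\nabla f(x;\theta_0)|=O_P(\delta^{1/2}),\qquad\delta=m^{-1/2}+|x-x'|.$$

*Proof.* The initial norms $m^{-1/2}\|W^l\|_{\rm op}$ have bounded moments (Vershynin, 2018, Thm. 4.4.5). Forward induction gives the first two bounds.

Define the backward vectors
$$b^L=m^{-1/2}a,\qquad c^l=\sigma'(h^l)\odot b^l,\qquad b^{l-1}=m^{-1/2}(W^l)^\top c^l.$$
At initialization, $b^l=m^{-1/2}M^la$, where $M^l$ is independent of $a$ and has operator norm $O_P(1)$. Conditional fourth moments give $\|b^l\|_4=O_P(m^{-1/4})$.

Since $\sigma'$ is bounded and Lipschitz, the change in $\sigma'(h^l)$ has $\ell^4$ norm $O_P(m^{1/4}\delta^{1/2})$. By Hölder's inequality and backward induction, all $b^l$ and $c^l$ change by $O_P(\delta^{1/2})$. The blocks of $\nabla f$ are $c^1x^\top$, $m^{-1/2}c^l\sigma(h^{l-1})^\top$ and $m^{-1/2}\sigma(h^L)$, so the last bound follows. ∎

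**Gradient flow.** Energy dissipation gives $|\theta_\tau-\theta_0|^2\le T\mathcal L(\theta_0)$ for $\tau\le T$. This proves global forward existence and the moment bound in (2). Put $\tilde\alpha_\tau=-\int_0^\tau\nabla\ell(F(\theta_u))\,du$. By Lemmas 1 and 2, uniformly in $\tau\le T$,
$$\theta_\tau-\theta_0=\nabla F(\theta_0)^\top\tilde\alpha_\tau+o_P(1),\qquad F(\theta_\tau)=F(\theta_0)+K_1\tilde\alpha_\tau+o_P(1).\tag{11}$$
Gronwall's inequality then gives $\tilde\alpha_T-\alpha_T(F(\theta_0))\to0$.

For the square loss, $\alpha_T(F)=A(y-F)$. For the logistic loss, $\alpha_T$ and its derivative are bounded. Lemma 2 also shows that (2) holds, with the same $F$ and $\alpha_T$, if training uses a deterministic sequence $D_m\to D$.

**Discrete steps.** Consider finitely many steps with fixed batches, learning rates and momentum. The analogue of (11) follows by induction on the step. The displacement is bounded by a polynomial in $|F(\theta_0)|$ and the normalized operator norms. Thus (2) holds.

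**Training to convergence.** Take the square loss, and suppose $K_1$ has least eigenvalue $\lambda>0$. Let $\theta^*$ be the limit of the flow if its length is at most $2|y-F(\theta_0)|/\sqrt\lambda$, and let $\theta^*=\theta_0$ otherwise.

While $\nabla F\nabla F^\top\succeq\lambda I/2$, the residual decays exponentially and $\partial_\tau|F-y|\le-\sqrt{\lambda/2}\,|\dot\theta|$. By Lemma 2, the exceptional case therefore has vanishing probability, and (11) holds up to $\tau=\infty$. This gives (2) with $\alpha(F)=K_1^{-1}(y-F)$.

### A.3 Proof of Theorem 1

Until the final steps we work under $\mathbb E_0$ and drop the subscript. The vector $Z$ is the output of a channel network with variables $w_j=(\theta_{0,j},\theta'_j,\xi_j)$. Indeed, directional derivatives propagate by
$$\dot h^{l+1}=m^{-1/2}\big[\xi^{l+1}\sigma(h^l)+W^{l+1}(\sigma'(h^l)\odot\dot h^l)\big].$$
Its limiting covariance is $C_*=\operatorname{diag}(K_0,\kappa^2K_1)$.

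Given $z_j$ and the compactly supported components of $w_j$, the remaining components are Gaussian with fixed covariance and affine mean. Hence, given $z$, each $U_j$ is a constant plus a uniformly bounded variable plus an independent Gaussian. The $U_j$ are therefore conditionally independent and, after centering, uniformly sub-Gaussian.

For a function $\psi$ on $\mathbb R^{2n}$, write $\bar\psi=\psi*\mathcal N(0,\Sigma_t)$.

> **Lemma 3.** The limit $\Sigma_t$ exists and $\Sigma_t\preceq C_*$. For $\psi\in C_c^\infty$, the following tend to zero in $L^2$:
>
> (a) $\mathbb E[\psi(Z)\mid z]-\bar\psi(\bar Z)$;
>
> (b) $\mathbb E[\psi(Z)\nabla F_k\mid z]-\bar\psi(\bar Z)\,\mathbb E[\nabla F_k\mid z]$;
>
> (c) $\operatorname{Cov}(U,\psi(Z)\mid z)-\operatorname{Cov}(U,Z\mid z)\nabla\bar\psi(\bar Z)$.

*Proof.* Draw replicas $w^1,w^2,\dots$ independently given $z$. Any finite collection of their outputs $Z^i$ is a channel network, so Lemma 1 applies. In particular, $\mathbb E\bar Z\bar Z^\top=\mathbb EZ^1(Z^2)^\top$ converges, which proves the assertions about $\Sigma_t$.

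The average of $k$ replicas is within $O(k^{-1/2})$ of $\bar Z$ in $L^2$. Thus $\bar Z$ may be included in the joint Gaussian limit. Computing covariances gives
$$(\bar Z,\ Z^1-\bar Z,\ Z^2-\bar Z)\Rightarrow(Y,\zeta^1,\zeta^2),$$
with independent limits and $\zeta^i\sim\mathcal N(0,\Sigma_t)$.

The squared norm in (a) is $\mathbb E\prod_{i=1,2}(\psi(Z^i)-\bar\psi(\bar Z))$, which tends to zero.

For (b), the same expectation has the additional factor $\nabla F_k(\theta_0^1)\cdot\nabla F_k(\theta_0^2)$. This factor converges to a constant in $L^1$. To see this, apply Lemma 1 to $(F_k(\theta_0^1+u),F_k(\theta_0^2+u))$, where $u$ is an additional variable whose law is concentrated at zero. This proves (b).

For (c), set
$$V=\psi(Z)-\bar\psi(\bar Z)-\nabla\bar\psi(\bar Z)\cdot(Z-\bar Z).$$
We must show that $\operatorname{Cov}(U,V\mid z)\to0$. Let $V_k$ be the degree-$k$ part of the Hoeffding decomposition of $V$ under the conditional product law. Bessel's inequality gives
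$$\mathbb E|\operatorname{Cov}(U,V\mid z)|^2\le C\,\mathbb EV_1^2.$$
Form $w^\epsilon$ by keeping each $w_j$ with probability $\epsilon$ and otherwise resampling it given $z_j$. The noise-operator identity (O'Donnell, 2014, Ch. 8) gives
$$\mathbb E\,V(w)V(w^\epsilon)=\sum_k\epsilon^k\,\mathbb EV_k^2\ge\epsilon\,\mathbb EV_1^2.\tag{12}$$

As before, $(\bar Z,Z-\bar Z,Z(w^\epsilon)-\bar Z)$ converges with all moments to a Gaussian vector $(Y,\zeta,\zeta^\epsilon)$, with $Y$ independent of the other two components. Apply the noise-operator identity to linear functions of $Z-\bar Z$, whose degree-zero parts vanish. It shows that every canonical correlation between $\zeta$ and $\zeta^\epsilon$ is at most $\epsilon$.

Given $Y$, the limit of $V$ is orthogonal to constants and to linear functions of $\zeta$, by Gaussian integration by parts. Its Hermite expansion therefore starts in degree two. Expanding in canonical coordinates bounds the limit of the left side of (12) by $C\epsilon^2$. Hence $\limsup_m\mathbb EV_1^2\le C\epsilon$, and we let $\epsilon\to0$. ∎

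**Moving the update into the noise.** The trained path is the untrained path with $\xi$ replaced by $\xi+\kappa\Delta$. Given $\theta_0$, this is a Gaussian translation, with density
$$\mathcal E=\exp\big(\kappa\Delta\cdot\xi-\tfrac12\kappa^2|\Delta|^2\big).$$
Eliminating $\xi$ from (1) gives $\dot X_t=(\dot\gamma_t/\gamma_t)X_t+U+c_1\Delta$. We obtain the exact formula
$$v_t(z)-v_t^0(z)=\frac{\operatorname{Cov}(U,\mathcal E\mid z)+c_1\mathbb E[\Delta\mathcal E\mid z]}{\mathbb E[\mathcal E\mid z]}.\tag{13}$$

**Truncation.** By (2) and the independence of $\xi$ and $\theta_0$, we have $\mathcal E-\phi(Z)\to0$ in probability. Also,
$$\mathbb E\,\mathcal E\log\mathcal E=\tfrac12\kappa^2\mathbb E|\Delta|^2,\qquad \mathbb E|\Delta|^2\mathcal E=\mathbb E|\Delta|^2.$$
Thus $\mathcal E$ and $|\Delta|\mathcal E$ are uniformly integrable. Put $\phi_R=\phi\chi_R$. When first $m\to\infty$ and then $R\to\infty$,
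$$\|\mathcal E-\phi_R(Z)\|_{L^1}\to0,\qquad\|\Delta\mathcal E-\nabla F^\top\alpha(F)\phi_R(Z)\|_{L^1}\to0.\tag{14}$$

The covariance in (13) needs a dimension-free estimate. Conditional sub-Gaussianity and the variational formula for entropy give, for $k\ge0$,
$$|\operatorname{Cov}(U,k\mid z)|^2\le C\,\mathbb E[k\mid z]\ \mathbb E\Big[k\log\frac{k}{\mathbb E[k\mid z]}\ \Big|\ z\Big]\tag{15}$$
(Bobkov and Götze, 1999). By Cauchy–Schwarz,
$$\mathbb E|\operatorname{Cov}(U,k\mid z)|\le C\big(\mathbb Ek\,(1+\mathbb Ek\log^+k)\big)^{1/2}.$$
Apply this to both parts of $\mathcal E-\phi_R(Z)$. The positive part is at most $\mathcal E$. For fixed $R$, the negative part is bounded and tends to zero in probability. So $\operatorname{Cov}(U,\mathcal E-\phi_R(Z)\mid z)\to0$ in $L^1$, in the same order of limits.

By (14) and Lemma 3, up to errors that vanish in this order, the denominator of (13) is $\overline{\phi_R}(\bar Z)$ and its numerator is
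$$\operatorname{Cov}(U,Z\mid z)\nabla\overline{\phi_R}(\bar Z)+c_1\mathbb E[\nabla F\mid z]^\top\overline{\alpha\phi_R}(\bar Z).$$

**Removing the cutoff.** We claim that $\phi+|\nabla\phi|$ is integrable under $\mathcal N(u,\Sigma_t)$, with a dominating function locally uniform in $u$.

If $\alpha$ and its derivative are bounded, then $\phi+|\nabla\phi|$ grows at most exponentially, and the claim follows. If $\alpha$ is affine, then $\log\phi$ is quadratic, with Hessian $Q$. Integrating first in $H$ shows that $\phi$ has integral one under $\mathcal N(0,C_*)$. Hence $C_*^{1/2}QC_*^{1/2}\prec I$. Since $\Sigma_t\preceq C_*$, also $\Sigma_t^{1/2}Q\Sigma_t^{1/2}\prec I$. This proves the claim and shows that $\Lambda_t$ is quadratic.

Since $\alpha\phi=\nabla_H\phi$, we get, locally uniformly,
$$\overline{\phi_R}\to e^{\Lambda_t},\qquad\nabla\overline{\phi_R}\to\nabla e^{\Lambda_t},\qquad\overline{\alpha\phi_R}\to\nabla_He^{\Lambda_t}.$$
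The variables $\bar Z$, $|\operatorname{Cov}(U,Z\mid z)|$ and $|\mathbb E[\nabla F\mid z]|$ are bounded in $L^2$. Taking the quotient proves (5) under the untrained law. The trained law has the uniformly integrable relative density $\mathbb E[\mathcal E\mid z]$, so (5) holds under it as well.

**The Gaussian path.** Here $\xi=(z-t\theta_0)/\gamma_t$. Differentiating the posterior of $\theta_0$ gives
$$\nabla\bar Z_t^\top=\frac t{\gamma_t^2}\Big[\operatorname{Cov}(\theta_0,Z\mid z)+\big(0,\mathbb E[\nabla F\mid z]^\top\big)\Big].$$
Thus $B_t=\frac{1-t}{t}\nabla\bar Z_t^\top$, which is (6).

**Moments.** Put $\lambda=\mathbb E_0[\mathcal E\mid z]$, and now take expectations under the trained law. Equations (13) and (15) give
$$|v_t-v_t^0|^2\le C\big(\mathbb E[\log\mathcal E+|\Delta|^2\mid X_t]-\log\lambda\big).$$
In terms of the original noise, $\log\mathcal E=\kappa\Delta\cdot\xi+\kappa^2|\Delta|^2/2$, which has bounded second moment by (2). Also $\Pr(\lambda<e^{-u})\le e^{-u}$. This proves the fourth-moment bound, uniformly for $t\in J$.

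Together with (5), it bounds the limit superior of the integrand in (7) by $C/M^2$. The reverse Fatou lemma finishes the proof. ∎

### A.4 Proof of Theorem 3

**A channel network for $\mathcal Af$.** The score $s$ is centered and belongs to $L^2(\nu)$. Choose a centered smooth $s_\epsilon$, constant outside a compact set, with $\|s-s_\epsilon\|_{L^2(\nu)}\le\epsilon$. Put $\Theta^l(x)=\lim|\nabla h_1^l(x)|^2$. With products of vectors taken coordinatewise, define
$$g^1=s_\epsilon(W^1)x,\qquad g^{l+1}=m^{-1/2}\Big[s_\epsilon(W^{l+1})\sigma(h^l)+W^{l+1}\big(\sigma'(h^l)g^l-\Theta^l\sigma''(h^l)\big)\Big].$$

Since $W^{l+1}$ and $h^l$ depend on disjoint weights, $\mathcal Ah^l$ satisfies the same recursion, with $s$ in place of $s_\epsilon$ and $|\nabla h_j^l|^2$ in place of $\Theta^l$. Subtracting and conditioning on the lower layers, Lemma 1 gives
$$\|\mathcal Ah_1^{l+1}-g_1^{l+1}\|_{L^2}\le C\big(\epsilon+\|\mathcal Ah_1^l-g_1^l\|_{L^2}\big)+o(1).$$
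Let $G^\epsilon$ be the vector of outputs $g^{L+1}(x_k)$. Then $\limsup_m\|G-G^\epsilon\|_{L^2}\le C\epsilon$, with $C$ uniform over inputs.

The pair $(F,G^\epsilon)$ is a channel network. Letting $\epsilon\to0$ shows that $(f,\mathcal Af)$ has centered Gaussian finite-dimensional limits with continuous covariance. In particular, $K_2$ exists and is continuous.

Integration by parts gives $\mathbb E\,\Gamma(G^\epsilon,F)=\mathbb E\,G^\epsilon G^\top$. Combining this with the concentration in Lemma 1,
$$\limsup_m\mathbb E\big[|\Gamma(F,F)-K_1|+|\Gamma(G^\epsilon,F)-K_2|+|G-G^\epsilon|\big]\le C\epsilon.\tag{16}$$

**An approximate solution of the continuity equation.** On $\mathbb R^{2n}$, solve
$$\partial_\tau\psi-K_1\nabla\ell\cdot\nabla_F\psi-K_2\nabla\ell\cdot\nabla_G\psi=\big(\operatorname{tr}(K_1\nabla^2\ell)-G\cdot\nabla\ell\big)\psi,\qquad\psi_0=\chi_R.$$
The characteristics are $(F+K_1\alpha_\tau,G+K_2\alpha_\tau)$. Hence $\psi_\tau$ is smooth, nonnegative and compactly supported, and $\psi_T\uparrow e^{r^D}$ as $R\to\infty$.

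Put $q_\tau=\psi_\tau(F,G^\epsilon)p_0$ and $\varrho_\tau=\partial_\tau q_\tau-\nabla\cdot(q_\tau\nabla\mathcal L)$. Finite Fisher information implies $p_0\in W^{1,1}$, and
$$-\nabla\cdot(p_0\nabla\mathcal L)=p_0\big[G\cdot\nabla\ell-\operatorname{tr}(\Gamma(F,F)\nabla^2\ell)\big].$$
By the chain rule, $|\varrho_\tau|$ is at most $C_Rp_0$ times the bracket in (16). Therefore $\limsup_m\int_0^T\|\varrho_\tau\|_{L^1}d\tau\le C_R\epsilon$.

**Claim.** If $\Phi_\tau$ is the gradient flow, then $\|q_T-(\Phi_T)_\#q_0\|_{L^1}\le3\int_0^T\|\varrho_\tau\|_{L^1}d\tau$.

The map $\Phi_\tau$ is a diffeomorphism onto an open set, and
$$\partial_\tau\big[(q_\tau\circ\Phi_\tau)\det\nabla\Phi_\tau\big]=(\varrho_\tau\circ\Phi_\tau)\det\nabla\Phi_\tau.$$
So the difference on the image of $\Phi_T$ is at most $\int\|\varrho_\tau\|_{L^1}$. Since $q_\tau\nabla\mathcal L$ is integrable, the total masses of $q_T$ and $q_0$ differ by at most the same amount. The mass of $q_T$ outside the image is thus at most twice that amount, which proves the claim.

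**The limiting density.** The functions $\psi_\tau$ are Lipschitz, so letting $\epsilon\to0$ gives
$$\big\|(\Phi_T)_\#\big(\chi_R(F,G)p_0\big)-\psi_T(F,G)p_0\big\|_{L^1}\to0.$$
Comparing masses and letting $R\to\infty$ shows that $e^{r^D}$ has mean one under the Gaussian limit of $(F,G)$. It also shows that the limit superior in (9) is at most $\mathbb E(e^{r^D}-M)_+$ under that limit. This proves (9).

**Contiguity.** The relative density in (9) is bounded, and its logarithm is tight under $p_0$. The same holds for its $N$-fold product. Hence $(p^D)^{\otimes N}$ and $p_0^{\otimes N}$ are mutually contiguous, which implies the stated contiguity.

**Growing zoos.** Apply the Gaussian limit on the union of two sets of inputs. By (9),
$$\lim_m\|p^D-p^{D'}\|_{L^1}=\mathbb E\big|e^{r^D}-e^{r^{D'}}\big|,$$
where each reward is evaluated on its own inputs. As $D'\to D$, continuity of the kernels gives $e^{r^{D'}}\to e^{r^D}$ in probability. Both have mean one, so the right side tends to zero by Scheffé's lemma.

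Take a dense sequence of datasets $D_j$. The minimum-distance estimator among the first $N$ candidates satisfies
$$\mathbb E\|\hat p-p^D\|_{L^1}\le3\min_{j\le N}\|p^{D_j}-p^D\|_{L^1}+C\sqrt{\log(2N)/N},$$
with a universal constant (Devroye and Lugosi, 2001, Ch. 6). The right side tends to zero. ∎

### A.5 Proof of Theorem 2

**(i) implies (ii).** Write $\varphi=\varphi_m$ and $\tilde\alpha=\tilde\alpha_T$.

**Claim.** $\big\|S-\sum_k\tilde\alpha_k\hat K(\cdot,x_k)\big\|_{L^2(\pi)}=O_P(\epsilon_m)$.

By Lemma 2, $|\Psi_\tau(x)|=O_P(1)$ and $|\Psi_\tau(x)-\Psi_0(x)|=O_P(m^{-1/2})$, uniformly in $x$ and $\tau\le T$. The last layer obeys $\dot a=-\sum_k\partial_k\ell\,\Psi_\tau(x_k)$. Hence
$$a_T-a_0=\delta+O_P(m^{-1/2}),\qquad\delta=\sum_k\tilde\alpha_k\Psi_0(x_k).$$
Lemma 1 gives $\|\delta\|_4^2=O_P(m^{-1/2})$. By Taylor's theorem, in Euclidean norm,
$$\varphi(a_T)=\varphi(a_0)+\varphi'(a_0)\odot\delta+O_P(\beta_mm^{-1/2}).$$
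This vector has norm $O_P(\eta_m\sqrt m+\beta_m)$. Replacing $\Psi_T$ by $\Psi_0$ in $S$ and $\hat K$ therefore costs $O_P(\epsilon_m)$.

The vector $a_0$ is independent of $\Psi_0$. Since $\mathbb E\varphi=0$ and $\mathbb E\varphi'=1$, we have, uniformly in $x$,
$$\mathbb E\big(\varphi(a_0)\cdot\Psi_0(x)\big)^2\le C\eta_m^2,\qquad \mathbb E\Big(\sum_i(\varphi'(a_{0,i})-1)\Psi_{0,i}(x_k)\Psi_{0,i}(x)\Big)^2\le\frac{C\beta_m^2}{m}.$$
Integrating in $x$ proves the claim.

Compare the minimizer of (10) with $(x,\tilde\alpha)$. The claim gives $|\hat\alpha|\le|\tilde\alpha|+o_P(1)$ and shows that the fitted residual vanishes. Moreover, $\hat K\to K_0$ uniformly in probability: the law of large numbers in the proof of Lemma 1 gives pointwise convergence, and Lemma 2 gives asymptotic equicontinuity. Thus
$$\Big\|\sum_k\hat\alpha_kK_0(\cdot,\hat x_k)-\sum_k\tilde\alpha_kK_0(\cdot,x_k)\Big\|_{L^2(\pi)}\to0.\tag{17}$$

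The limit in law of $\tilde\alpha$ has almost surely no zero coordinate. For the square loss it is a nondegenerate Gaussian. For the logistic loss, (3) gives $y_k\alpha_{T,k}>0$.

By strict positive definiteness, a sum of $n$ kernel sections with distinct centers and nonzero coefficients has no other representation with $n$ terms, up to order. Restrict $\tilde\alpha$ to a compact subset of $(\mathbb R\setminus\{0\})^n$ and $\hat\alpha$ to a ball, which loses arbitrarily little probability. Compactness and (17) then give $\hat x\to x$ and $\hat\alpha-\tilde\alpha\to0$, up to a common permutation.

The logistic labels are recovered from the signs. For the square loss, (11) gives
$$y=F(\theta_T)+(A^{-1}-K_1)\tilde\alpha+o_P(1).$$
Tightness of $f(\cdot;\theta_0)$ and the gradient bound in Lemma 2 imply $f(\hat x_k;\theta_T)-f(x_k;\theta_T)\to0$. Continuity of $K_1$ now gives $\hat y\to y$.

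**(ii) implies (iii).** Let $D_m\to D$ be deterministic, and train on both datasets from the same initialization. By App. A.2, the two results differ by $o_P(1)$, with bounded fourth moments. Hence $W_2(p^{D_m},p^D)\to0$. Since this holds for every such sequence, $\hat p=p^{\hat D}$ satisfies (iii).

**(iii) implies (iv).** Take $N=1$.

**(iv) implies (i).** Suppose $I(\nu)<\infty$. Choose $D,D'$ with the same inputs and with labels $\mathbf 1$ and $-\mathbf 1$. By Theorem 3, their zoo laws are contiguous, so no estimator can converge to $D$ under one and to $D'$ under the other.

By the same contiguity, a learner as in (iii) would force $W_2(p^D,p^{D'})\to0$. Lemma 2 makes $F$ Lipschitz with constant $O_P(1)$ near the trained weights. The two limiting laws of $F(\theta_T)$ would then coincide.

Their means are $K_1\mathbb E\alpha_T$, and $K_1\succeq K_0\succ0$ by the contribution of the last layer. For the square loss, $\mathbb E\alpha_T=\pm A\mathbf 1\ne0$. For the logistic loss, its coordinates are positive under $D$ and negative under $D'$. In both cases the means differ, a contradiction. ∎

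## B Remark on Weight Initialization

The kernel hypothesis in Theorem 2 holds under three conditions:

- $\sigma$ is real analytic and not a polynomial;
- the support of $\nu$ contains an interval;
- all inputs have last coordinate one, so that the first layer has a bias.

To see this, suppose $\sum_{j\le q}c_j\sigma(w\cdot x_j)=0$ for $\nu^{\otimes d}$-almost every $w$, with the $x_j$ distinct. By analyticity, the identity holds for all $w$. Fix $k$. For each $j\ne k$, differentiate along a vector orthogonal to $x_j$ but not to $x_k$. This leaves $c_k\sigma^{(q-1)}\equiv0$, so $c_k=0$.

The covariance of the second layer is therefore strictly positive definite. The property passes to later layers, because a nonconstant continuous function applied to the coordinates of a nondegenerate Gaussian vector gives linearly independent random variables.

In particular, Theorem 2 applies to tanh, softplus and GELU networks with uniform, truncated normal or Gaussian initialization.
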